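\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\XX}{\boldsymbol{\mathcal X}}
\newcommand{\NN}{\mathbb N}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bQ}{\boldsymbol Q}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\infconv}{\mathbin{\square}}
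\newcommand{\pushfwd}{\mathbin{\triangleright}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Direct Convergence Proof for the Splitting of
Parallel Sums of Linearly Composed Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Becker and
Combettes on the weak and strong convergence of their primal-dual
splitting algorithm. The hypotheses, the step sizes, and the
tolerance to summable errors are those of the original theorem. The
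proof rests on one elementary inequality for a forward-backward step,
used first at the iterates and then at a weak cluster point. The
second use replaces the results on maximality of sums and closedness
of graphs on which earlier proofs depend. All the strong convergence
statements follow from a single identity.
\end{abstract}

\noindent{\bfseries Keywords}
duality, forward-backward-forward method, monotone operator,
parallel sum, splitting algorithm

\medskip
\noindent{\bfseries Mathematics Subject Classifications (2020)}
Primary 47H05; Secondary 47J25, 65K05.

\section{Introduction}

Let $\bP$ be a maximally monotone operator and $\bQ$ a monotone
Lipschitzian operator on a real Hilbert space $\XX$. The
forward-backward-forward method of Tseng \cite{Tsen00} solves the
problem
\begin{equation}
\label{e:two}
\text{find}\;\;\overline{\bu}\in\XX\;\;\text{such that}\;\;
0\in\bP\overline{\bu}+\bQ\overline{\bu}
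\end{equation}
by means of resolvents of $\bP$ and evaluations of $\bQ$. It was
observed in \cite{Bric11} that, when run in a primal-dual product
space, this method splits inclusions with terms of the form
$L^*\circ B\circ L$. The idea was extended in \cite{Comb12,Comb13}
to terms involving a parallel sum
\begin{equation}
\label{e:parsum}
B\infconv D=\big(B^{-1}+D^{-1}\big)^{-1}.
\end{equation}
Becker and Combettes \cite{Beck14} then allowed each member of a
parallel sum to carry its own linear composition. To express the
dual inclusion they introduced the parallel composition
\begin{equation}
\label{e:parcomp}
L\pushfwd A=\big(L\circ A^{-1}\circ L^*\big)^{-1},
\end{equation}
and they posed the following problem.

\begin{problem}
\label{prob:1}
The data are an integer $r\geq 1$, real Hilbert spaces $\HH$,
$(\GG_k)_{1\leq k\leq r}$, and $(\KK_k)_{1\leq k\leq r}$, a vector
$z\in\HH$, maximally monotone operators $A$ on $\HH$, $B_k$ on
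$\GG_k$, and $D_k$ on $\KK_k$, a monotone operator
$C\colon\HH\to\HH$ with Lipschitz constant $\mu\geq 0$, and bounded
linear operators $L_k\colon\HH\to\GG_k$ and $M_k\colon\HH\to\KK_k$
such that
\begin{equation}
\label{e:beta}
\beta=\mu+\sqrt{\sum_{k=1}^r\|L_k\|^2+\max_{1\leq k\leq r}
\big(\|L_k\|^2+\|M_k\|^2\big)}>0.
\end{equation}
The primal problem, which is assumed to be solvable, is to find
$x\in\HH$ such that
\begin{equation}
\label{e:primal}
z\in Ax+\sum_{k=1}^r\big((L_k^*\circ B_k\circ L_k)\infconv
(M_k^*\circ D_k\circ M_k)\big)x+Cx.
\end{equation}
The dual problem is to find $v_1\in\GG_1,\ldots,v_r\in\GG_r$ such
that, for every $k\in\{1,\ldots,r\}$,
\begin{equation}
\label{e:dual}
0\in-L_k\bigg((A+C)^{-1}\bigg(z-\sum_{l=1}^rL_l^*v_l\bigg)\bigg)
+B_k^{-1}v_k+L_k\Big(\big(M_k^*\pushfwd D_k^{-1}\big)(L_k^*v_k)\Big).
\end{equation}
\end{problem}

The main result of \cite{Beck14}, which is Theorem~3.2 there and
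Theorem~\ref{t:1} below, asserts the convergence of an algorithm for
Problem~\ref{prob:1}. Its original proof runs through three papers.
The problem is rewritten as a system of coupled inclusions covered by
\cite[Theorem~2.4]{Comb13}. That theorem is reduced to the inexact
version of Tseng's method in \cite[Theorem~2.5]{Bric11}, which in
turn draws on the theory of quasi-Fej\'er sequences. Two known ideas
shorten this route. One can write the Kuhn--Tucker conditions
directly as an inclusion in one product space, as Bo\c{t} and
Hendrich \cite{Botr16} do for related algorithms, and one can handle
the errors by the simpler argument of Svaiter \cite{Svai14}. Two
substantial steps then remain.
\begin{itemize}
\item
\emph{Weak cluster points solve \eqref{e:two}.} This is obtained by
showing that $\bP+\bQ$ is maximally monotone and invoking the
weak-strong sequential closedness of maximally monotone graphs.
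Maximality comes from a sum theorem \cite[Corollary~24.4]{Livre1} or
from a fixed point argument \cite[Lemme~2.4]{Brez73}. The later
analyses in \cite{Buim20,Comb24,Leba26} also rely on maximality.
\item
\emph{Strong convergence of one component.} Only one block of
$\bP+\bQ$ is assumed to be uniformly monotone, so
\cite[Theorem~2.5(iii)]{Bric11} does not apply. The proof returns to
the recursion and estimates it coordinate by coordinate, with a
separate case for each operator \cite[(2.16)--(2.39)]{Comb13}.
\end{itemize}
We keep the two shortcuts and replace each of these steps by a few
lines. For the first, we perform one forward-backward step
\emph{from the cluster point itself}. The inequality that controls
the iterates then shows that this step does not move, so the point is
a solution. Maximality of $\bP+\bQ$ is never used. For the second,
we note that a scalar product which tends to $0$ is a sum of
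nonnegative terms, one for each operator.

Section~\ref{sec:2} fixes the notation and analyzes Tseng's
iteration. Section~\ref{sec:3} states the algorithm of Becker and
Combettes and proves their theorem.

\section{Notation and preliminary results}
\label{sec:2}

\subsection{Notation and definitions}
\label{sec:21}

Scalar products are written $\scal{\cdot}{\cdot}$, and $\weakly$
stands for weak convergence. A set-valued operator $A$ on $\HH$ has
graph $\gra A$, set of zeros $\zer A$, and resolvent
$J_A=(\Id+A)^{-1}$. It is monotone if $\scal{x-x'}{b-b'}\geq 0$ for
all $(x,b)$ and $(x',b')$ in $\gra A$, and maximally monotone if it
also has no proper monotone extension. It is uniformly monotone at a
point $x$ of its domain if, for some increasing function
$\phi\colon\left[0,+\infty\right[\to[0,+\infty]$ vanishing only
at $0$,
\begin{equation}
\label{e:unif}
(\forall b\in Ax)(\forall(x',b')\in\gra A)\quad
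\scal{x-x'}{b-b'}\geq\phi(\|x-x'\|).
\end{equation}
If $A$ is monotone, $\gamma>0$, $p\in J_{\gamma A}s$, and
$p'\in J_{\gamma A}s'$, then $\|p-p'\|^2\leq\scal{p-p'}{s-s'}$. Thus
$J_{\gamma A}$ is single-valued and nonexpansive on its domain.

As in \cite{Beck14}, $x_n\approx y_n$ means that
$\sum_{n\in\NN}\|x_n-y_n\|<+\infty$. This equivalence relation is
preserved by sums and by applying to both sides maps $T_n$ with a
common Lipschitz constant. In a finite direct sum it can be checked
coordinatewise.

We use two classical theorems. The first is that bounded sequences
in a Hilbert space have weakly convergent subsequences; their limits
are called weak cluster points. The second is Minty's theorem
\cite{Mint62}, \cite[Theorem~21.1]{Livre1}: if $A$ is maximally
monotone and $\gamma>0$, then $J_{\gamma A}$ is defined everywhere.
We apply it only to $A$, $B_k$, and $D_k$, for which it is already
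needed to define the algorithm.

\subsection{The forward-backward-forward iteration}
\label{sec:22}

In this subsection $\XX$ is a real Hilbert space, $\beta>0$,
$\varepsilon\in\left]0,1\right[$, $\bQ\colon\XX\to\XX$ is monotone
and $\beta$-Lipschitzian, and $\bP\colon\XX\to 2^{\XX}$ is a monotone
operator such that $J_{\gamma\bP}$ is defined everywhere for every
$\gamma>0$.

The following estimate goes back to \cite{Solo99a,Tsen00}; see also
\cite[Lemma~2.9]{Svai14}. It is normally stated for a zero $\bc$ of
$\bP+\bQ$. We leave $\bc$ arbitrary.

\begin{lemma}
\label{l:1}
Let $\bu\in\XX$, let $0<\gamma\leq(1-\varepsilon)/\beta$, and set
\begin{equation}
\label{e:step}
\ba=J_{\gamma\bP}(\bu-\gamma\bQ\bu)\quad\text{and}\quad
\bd=\gamma^{-1}(\bu-\ba)-\bQ\bu+\bQ\ba.
\end{equation}
Then $(\ba,\bd)\in\gra(\bP+\bQ)$, $\gamma\|\bd\|\leq 2\|\bu-\ba\|$,
and
\begin{equation}
\label{e:key}
(\forall\bc\in\XX)\quad
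\|\bu-\gamma\bd-\bc\|^2+\varepsilon\|\bu-\ba\|^2
+2\gamma\scal{\ba-\bc}{\bd}\leq\|\bu-\bc\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The first claim restates $\bu-\gamma\bQ\bu-\ba\in\gamma\bP\ba$. The
vector $\bu-\gamma\bd-\ba=\gamma(\bQ\bu-\bQ\ba)$ has norm at most
$(1-\varepsilon)\|\bu-\ba\|$. This gives the second claim and, upon
expanding the squares,
\[
\|\bu-\gamma\bd-\bc\|^2-\|\bu-\bc\|^2+2\gamma\scal{\ba-\bc}{\bd}
=\|\bu-\gamma\bd-\ba\|^2-\|\bu-\ba\|^2
\leq-\varepsilon\|\bu-\ba\|^2,
\]
which is \eqref{e:key}.
\end{proof}

\begin{proposition}
\label{p:1}
Assume that $\zer(\bP+\bQ)\neq\varnothing$, let $(\gamma_n)_{n\in\NN}$
lie in $[\varepsilon,(1-\varepsilon)/\beta]$, and take sequences in
$\XX$ which satisfy
\begin{equation}
\label{e:fbf}
\bs_n\approx\bu_n-\gamma_n\bQ\bu_n,\quad
\bp_n\approx J_{\gamma_n\bP}\bs_n,\quad
\bq_n\approx\bp_n-\gamma_n\bQ\bp_n,\quad
\bu_{n+1}=\bu_n-\bs_n+\bq_n.
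\end{equation}
Then $(\bu_n)_{n\in\NN}$ converges weakly to a zero of $\bP+\bQ$, and
there are pairs $(\ba_n,\bd_n)$ such that
\begin{equation}
\label{e:shadow}
(\ba_n,\bd_n)\in\gra(\bP+\bQ),\quad\bu_n-\ba_n\to 0,
\quad\text{and}\quad\bd_n\to 0.
\end{equation}
\end{proposition}
\begin{proof}
Let $(\ba_n,\bd_n)$ be the pair that \eqref{e:step} associates with
$(\bu_n,\gamma_n)$, and set $\bt_n=\bu_n-\gamma_n\bd_n$. The maps
$\bF_n=\Id-\gamma_n\bQ$ and $J_{\gamma_n\bP}$ are $2$-Lipschitzian.
Hence $\bs_n\approx\bF_n\bu_n$, $\bp_n\approx\ba_n$,
$\bq_n\approx\bF_n\ba_n$, and
$\bu_{n+1}\approx\bu_n-\bF_n\bu_n+\bF_n\ba_n=\bt_n$. In other words,
the numbers $e_n=\|\bu_{n+1}-\bt_n\|$ are summable.

\emph{The inequality at the iterates.} Let $\bc\in\zer(\bP+\bQ)$. By
monotonicity $\scal{\ba_n-\bc}{\bd_n}\geq 0$, so \eqref{e:key} yields
\begin{equation}
\label{e:fejer}
\|\bt_n-\bc\|^2+\varepsilon\|\bu_n-\ba_n\|^2\leq\|\bu_n-\bc\|^2.
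\end{equation}
Thus $\|\bu_{n+1}-\bc\|\leq\|\bu_n-\bc\|+e_n$. The sequence
$\|\bu_n-\bc\|+\sum_{j\geq n}e_j$ is therefore nonincreasing, and
$\|\bu_n-\bc\|$ converges. Since $e_n\to 0$, $\|\bt_n-\bc\|$ has the
same limit. Now \eqref{e:fejer} forces $\bu_n-\ba_n\to 0$, and
$\|\bd_n\|\leq 2\|\bu_n-\ba_n\|/\varepsilon\to 0$. This proves
\eqref{e:shadow}.

\emph{The inequality at a cluster point.} Suppose that
$\bu_{n_j}\weakly\bu$, and let $(\ba,\bd)$ be the pair that
\eqref{e:step} associates with $(\bu,\gamma_0)$. By monotonicity,
$\scal{\ba-\ba_{n_j}}{\bd-\bd_{n_j}}\geq 0$. Since
$\ba_{n_j}\weakly\bu$ and $\bd_{n_j}\to 0$, we get
$\scal{\ba-\bu}{\bd}\geq 0$. Hence \eqref{e:key} with $\bc=\bu$ gives
\begin{equation}
\label{e:still}
\|\gamma_0\bd\|^2+\varepsilon\|\bu-\ba\|^2\leq 0.
\end{equation}
So $(\bu,0)=(\ba,\bd)\in\gra(\bP+\bQ)$, that is, $\bu$ is a zero of
$\bP+\bQ$.

Finally, let $\bu$ and $\bu'$ be weak cluster points. Both are zeros,
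so
\[
2\scal{\bu_n}{\bu-\bu'}
=\|\bu_n-\bu'\|^2-\|\bu_n-\bu\|^2+\|\bu\|^2-\|\bu'\|^2
\]
converges. Taking limits along the two subsequences gives
$\scal{\bu}{\bu-\bu'}=\scal{\bu'}{\bu-\bu'}$, whence $\bu=\bu'$. The
bounded sequence $(\bu_n)_{n\in\NN}$ thus has exactly one weak
cluster point, and it converges weakly to it.
\end{proof}

\begin{remark}
The conclusions of Proposition~\ref{p:1} are contained in
\cite[Theorem~2.5]{Bric11} and its proof. Our handling of the errors
follows \cite[Section~3]{Svai14}, and the last paragraph is Opial's
argument \cite{Opia67}. What differs from these works is the
derivation of \eqref{e:still}. It is modeled on the classical proof
that a monotone operator with an everywhere defined resolvent is
maximal \cite[Theorem~21.1]{Livre1}. There the test pair comes from
the exact resolvent, and for $\bP+\bQ$ the existence of that
resolvent is the sum theorem itself. The explicit pair \eqref{e:step}
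serves equally well. Pairs of this kind are used in
\cite{Buim20,Solo99b} to separate the current iterate from the
solution set.
\end{remark}

\section{Main algorithm}
\label{sec:3}

We first put Problem~\ref{prob:1} in the form \eqref{e:two}, using
the auxiliary variables $y_k$ of \cite{Beck14} and the monotone+skew
decomposition of \cite{Bric11}. The index $k$ ranges over
$\{1,\ldots,r\}$. Set
$\XX=\HH\oplus\HH^r\oplus\bigoplus_k\GG_k\oplus\bigoplus_k\KK_k$,
write its points as $\bu=(x,y,v,w)$ with $y=(y_k)_k$, $v=(v_k)_k$,
and $w=(w_k)_k$, and define
\begin{equation}
\label{e:PQ}
\begin{aligned}
\bP\bu&=(Ax-z)\times\{0\}^r\times\prod_kB_k^{-1}v_k
\times\prod_kD_k^{-1}w_k,\\
\bQ\bu&=\Big(Cx+\sum_kL_k^*v_k,\;(M_k^*w_k-L_k^*v_k)_k,\;
(L_k(y_k-x))_k,\;(-M_ky_k)_k\Big).
\end{aligned}
\end{equation}

\begin{proposition}
\label{p:2}
Let $\bu=(x,y,v,w)$ and $\bu'=(x',y',v',w')$ be in $\XX$, and let
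$\gamma>0$.
\begin{enumerate}
\item
\label{p:2i}
$\bP$ is monotone and
\[
J_{\gamma\bP}\bu=\Big(J_{\gamma A}(x+\gamma z),\,y,\,
\big(v_k-\gamma J_{\gamma^{-1}B_k}(v_k/\gamma)\big)_k,\,
\big(w_k-\gamma J_{\gamma^{-1}D_k}(w_k/\gamma)\big)_k\Big).
\]
\item
\label{p:2ii}
$\bQ$ is $\beta$-Lipschitzian and
$\scal{\bu-\bu'}{\bQ\bu-\bQ\bu'}=\scal{x-x'}{Cx-Cx'}\geq 0$.
\item
\label{p:2iii}
The solutions to \eqref{e:primal} are exactly the first coordinates
of the zeros of $\bP+\bQ$.
\item
\label{p:2iv}
If $\bu\in\zer(\bP+\bQ)$, then $v$ solves \eqref{e:dual}.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:2i}: Each factor of $\bP$ is monotone, and the resolvent is
computed factor by factor. The first two entries are immediate. For
the others, with $B=B_k$ or $B=D_k$,
\[
s-\gamma t\in J_{\gamma B^{-1}}s\;\Leftrightarrow\;
t\in B^{-1}(s-\gamma t)\;\Leftrightarrow\;
s-\gamma t\in Bt\;\Leftrightarrow\;t=J_{\gamma^{-1}B}(s/\gamma).
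\]

\ref{p:2ii}: We have $\bQ\bu=(Cx,0,0,0)+(\bR(v,w),-\bR^*(x,y))$,
where $\bR$ is the linear operator
$(v,w)\mapsto(\sum_kL_k^*v_k,(M_k^*w_k-L_k^*v_k)_k)$. The second
summand is a skew linear function of $\bu$, which gives the identity,
and its operator norm is $\|\bR\|$. By the Cauchy--Schwarz
inequality,
\[
\|\bR(v,w)\|^2\leq\Big(\sum_k\|L_k\|^2\Big)\|v\|^2
+\sum_k\big(\|L_k\|^2+\|M_k\|^2\big)\big(\|v_k\|^2+\|w_k\|^2\big).
\]
Hence $\|\bR\|\leq\beta-\mu$ by \eqref{e:beta}.

\ref{p:2iii}: The inclusion $0\in\bP\bu+\bQ\bu$ says that
$z-\sum_kL_k^*v_k\in Ax+Cx$ and that, for every $k$,
\begin{equation}
\label{e:kt}
L_k^*v_k=M_k^*w_k,\quad v_k\in B_k\big(L_k(x-y_k)\big),
\quad\text{and}\quad w_k\in D_k(M_ky_k).
\end{equation}
By \eqref{e:parsum}, any operators $S$ and $T$ on $\HH$ satisfy
$(S\infconv T)x=\bigcup_{h\in\HH}\big(S(x-h)\cap Th\big)$. Hence the
value at $x$ of the $k$th parallel sum in \eqref{e:primal} is the set
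of all $L_k^*v_k$ such that \eqref{e:kt} holds for some $y_k$ and
$w_k$. The claim follows.

\ref{p:2iv}: We have $x\in(A+C)^{-1}(z-\sum_lL_l^*v_l)$. Moreover,
\eqref{e:kt} gives $L_k(x-y_k)\in B_k^{-1}v_k$ and
$y_k\in(M_k^*\circ D_k\circ M_k)^{-1}(L_k^*v_k)
=(M_k^*\pushfwd D_k^{-1})(L_k^*v_k)$. So \eqref{e:dual} follows from
$0=-L_kx+L_k(x-y_k)+L_ky_k$.
\end{proof}

Here is the theorem of Becker and Combettes. The variables of the
algorithm keep their original names; only the order of the lines has
been changed.

\begin{theorem}[{\cite[Theorem~3.2]{Beck14}}]
\label{t:1}
In Problem~\ref{prob:1}, fix
$\varepsilon\in\left]0,1/(\beta+1)\right[$, a sequence
$(\gamma_n)_{n\in\NN}$ in $[\varepsilon,(1-\varepsilon)/\beta]$, and
starting points $x_0\in\HH$, $y_{k,0}\in\HH$, $v_{k,0}\in\GG_k$, and
$w_{k,0}\in\KK_k$ $(1\leq k\leq r)$. Iterate
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{For}\;n=0,1,\ldots\\
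\left\lfloor
\begin{array}{l}
s_{1,1,n}\approx x_n-\gamma_n\big(Cx_n+\sum_{k=1}^rL_k^*v_{k,n}\big)
\\[1mm]
p_{1,1,n}\approx J_{\gamma_nA}(s_{1,1,n}+\gamma_nz)\\[1mm]
\text{For}\;k=1,\ldots,r\\
\left\lfloor
\begin{array}{l}
p_{1,k+1,n}\approx y_{k,n}+\gamma_n(L_k^*v_{k,n}-M_k^*w_{k,n})\\[1mm]
s_{2,k,n}\approx v_{k,n}+\gamma_nL_k(x_n-y_{k,n})\\[1mm]
s_{2,k+r,n}\approx w_{k,n}+\gamma_nM_ky_{k,n}\\[1mm]
p_{2,k,n}\approx s_{2,k,n}-\gamma_nJ_{\gamma_n^{-1}B_k}
(\gamma_n^{-1}s_{2,k,n})\\[1mm]
p_{2,k+r,n}\approx s_{2,k+r,n}-\gamma_nJ_{\gamma_n^{-1}D_k}
(\gamma_n^{-1}s_{2,k+r,n})\\[1mm]
q_{1,k+1,n}\approx p_{1,k+1,n}
+\gamma_n(L_k^*p_{2,k,n}-M_k^*p_{2,k+r,n})\\[1mm]
q_{2,k,n}\approx p_{2,k,n}+\gamma_nL_k(p_{1,1,n}-p_{1,k+1,n})\\[1mm]
q_{2,k+r,n}\approx p_{2,k+r,n}+\gamma_nM_kp_{1,k+1,n}\\[1mm]
y_{k,n+1}=y_{k,n}-p_{1,k+1,n}+q_{1,k+1,n}\\[1mm]
v_{k,n+1}=v_{k,n}-s_{2,k,n}+q_{2,k,n}\\[1mm]
w_{k,n+1}=w_{k,n}-s_{2,k+r,n}+q_{2,k+r,n}
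\end{array}
\right.\\[1mm]
q_{1,1,n}\approx p_{1,1,n}
-\gamma_n\big(Cp_{1,1,n}+\sum_{k=1}^rL_k^*p_{2,k,n}\big)\\[1mm]
x_{n+1}=x_n-s_{1,1,n}+q_{1,1,n}.
\end{array}
\right.
\end{array}
\end{equation}
Then \eqref{e:primal} has a solution $\overline{x}$ and
\eqref{e:dual} has a solution
$(\overline{v}_1,\ldots,\overline{v}_r)$ with these properties.
\begin{enumerate}
\item
\label{t:1i}
$x_n\weakly\overline{x}$ and, for every $k$,
$v_{k,n}\weakly\overline{v}_k$.
\item
\label{t:1ii}
If $A$ or $C$ is uniformly monotone at $\overline{x}$, then
$x_n\to\overline{x}$.
\item
\label{t:1iii}
If $k$ is such that $B_k^{-1}$ is uniformly monotone at
$\overline{v}_k$, then $v_{k,n}\to\overline{v}_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:1i}: Set $s_{1,k+1,n}=p_{1,k+1,n}$ for $1\leq k\leq r$, set
\[
\bu_n=\big(x_n,(y_{k,n})_k,(v_{k,n})_k,(w_{k,n})_k\big),\quad
\bs_n=(s_{1,1,n},\ldots,s_{1,r+1,n},s_{2,1,n},\ldots,s_{2,2r,n}),
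\]
and form $\bp_n$ and $\bq_n$ in the same way as $\bs_n$. By
\eqref{e:PQ} and Proposition~\ref{p:2}\ref{p:2i}, these sequences
satisfy \eqref{e:fbf} in every coordinate. Since \eqref{e:primal} is
solvable, Proposition~\ref{p:2}\ref{p:2i}--\ref{p:2iii} supplies the
hypotheses of Proposition~\ref{p:1}. Hence $(\bu_n)_{n\in\NN}$
converges weakly to a zero
$\overline{\bu}=(\overline{x},\overline{y},\overline{v},\overline{w})$
of $\bP+\bQ$. By Proposition~\ref{p:2}\ref{p:2iii}--\ref{p:2iv},
$\overline{x}$ solves \eqref{e:primal} and $\overline{v}$ solves
\eqref{e:dual}.

\ref{t:1ii} and \ref{t:1iii}: Take $(\ba_n,\bd_n)$ as in
\eqref{e:shadow}, and set $\bb_n=\bd_n-\bQ\ba_n\in\bP\ba_n$ and
$\overline{\bb}=-\bQ\overline{\bu}\in\bP\overline{\bu}$. Denote the
$3r+1$ coordinates in $\XX$ by superscripts. Since
$\bd_n=(\bb_n-\overline{\bb})+(\bQ\ba_n-\bQ\overline{\bu})$,
Proposition~\ref{p:2}\ref{p:2ii} gives
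\begin{equation}
\label{e:sum}
\scal{\ba_n-\overline{\bu}}{\bd_n}=\sum_{i=1}^{3r+1}
\scal{\ba_n^i-\overline{\bu}^i}{\bb_n^i-\overline{\bb}{}^i}
+\scal{\ba_n^1-\overline{x}}{C\ba_n^1-C\overline{x}}.
\end{equation}
The left-hand side tends to $0$, because $(\ba_n)_{n\in\NN}$ is
bounded and $\bd_n\to 0$. Every term on the right is nonnegative,
because $C$ and the factors of $\bP$ are monotone. So every term
tends to $0$. Let $i=1$ in case \ref{t:1ii} and $i=1+r+k$ in case
\ref{t:1iii}. By \eqref{e:unif}, the $i$th term or the term in $C$
is at least $\phi(\|\ba_n^i-\overline{\bu}^i\|)$, where $\phi$ is
the function attached to the uniformly monotone operator. As $\phi$
is increasing and vanishes only at $0$, we get
$\ba_n^i\to\overline{\bu}^i$. Hence $\bu_n^i\to\overline{\bu}^i$ by
\eqref{e:shadow}.
\end{proof}

\begin{remark}
The proof covers the auxiliary variables as well. It gives
$y_{k,n}\weakly\overline{y}_k$ and $w_{k,n}\weakly\overline{w}_k$,
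and the term $i=1+2r+k$ of \eqref{e:sum} shows that
$w_{k,n}\to\overline{w}_k$ when $D_k^{-1}$ is uniformly monotone at
$\overline{w}_k$.
\end{remark}

\begin{thebibliography}{99}
\small
\item[]
Where an arXiv identifier is given, result and equation numbers refer
to that version.

\bibitem{Livre1}
H. H. Bauschke and P. L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, New York, 2011.

\bibitem{Beck14}
S. Becker and P. L. Combettes,
An algorithm for splitting parallel sums of linearly composed
monotone operators, with applications to signal recovery,
\emph{J. Nonlinear Convex Anal.} 15 (2014), 137--159.
arXiv:1305.5828.

\bibitem{Botr16}
R. I. Bo\c{t} and C. Hendrich,
Solving monotone inclusions involving parallel sums of linearly
composed maximally monotone operators,
\emph{Inverse Probl. Imaging} 10 (2016), 617--640. arXiv:1306.3191.

\bibitem{Brez73}
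H. Br\'ezis,
\emph{Op\'erateurs Maximaux Monotones et Semi-Groupes de Contractions
dans les Espaces de Hilbert}. North-Holland, Amsterdam, 1973.

\bibitem{Bric11}
L. M. Brice\~no-Arias and P. L. Combettes,
A monotone+skew splitting model for composite monotone inclusions in
duality, \emph{SIAM J. Optim.} 21 (2011), 1230--1250.
arXiv:1011.5517.

\bibitem{Buim20}
M. N. B\`ui and P. L. Combettes,
Warped proximal iterations for monotone inclusions,
\emph{J. Math. Anal. Appl.} 491 (2020), 124315. arXiv:1908.07077.

\bibitem{Comb13}
P. L. Combettes,
Systems of structured monotone inclusions: Duality, algorithms, and
applications, \emph{SIAM J. Optim.} 23 (2013), 2420--2447.
arXiv:1212.6631.

\bibitem{Comb24}
P. L. Combettes,
The geometry of monotone operator splitting methods,
\emph{Acta Numer.} 33 (2024), 487--632. arXiv:2310.08443.

\bibitem{Comb12}
P. L. Combettes and J.-C. Pesquet,
Primal-dual splitting algorithm for solving inclusions with mixtures
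of composite, Lipschitzian, and parallel-sum type monotone operators,
\emph{Set-Valued Var. Anal.} 20 (2012), 307--330.

\bibitem{Leba26}
B. K. Le, M. T. Tran, T. T. T. Pham, and K. T. Vo,
Reducing the Lipschitz constant in Tseng algorithm and the
convergence analysis, preprint, 2026. arXiv:2609.29552.

\bibitem{Mint62}
G. J. Minty,
Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Opia67}
Z. Opial,
Weak convergence of the sequence of successive approximations for
nonexpansive mappings,
\emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\bibitem{Solo99a}
M. V. Solodov and B. F. Svaiter,
A hybrid approximate extragradient-proximal point algorithm using the
enlargement of a maximal monotone operator,
\emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{Solo99b}
M. V. Solodov and B. F. Svaiter,
A hybrid projection-proximal point algorithm,
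\emph{J. Convex Anal.} 6 (1999), 59--70.

\bibitem{Svai14}
B. F. Svaiter,
A class of Fej\'er convergent algorithms, approximate resolvents and
the hybrid proximal-extragradient method,
\emph{J. Optim. Theory Appl.} 162 (2014), 133--153. arXiv:1204.1353.

\bibitem{Tsen00}
P. Tseng,
A modified forward-backward splitting method for maximal monotone
mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\end{thebibliography}

\end{document}
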